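# Optimal Bipartite Graphs for Shortest-Queue Load Balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider load balancing on a bipartite graph of job types and $N$ heterogeneous exponential servers, and ask which graph of degree $d$ is best. We solve this problem asymptotically for shortest-queue policies that break ties by a state-independent order, a class that includes Join-the-Fastest-of-the-Shortest-Queues (JFSQ). Suppose that $1\ll d\ll N$ and that each job type has arrival rate $O(\sqrt d)$. If the load $\rho$ satisfies $d(1-\rho)\to c\in(0,\infty)$, the least possible waiting probability tends to $(1-\sqrt c/2)_+^2$. Zero waiting is therefore attainable exactly when $c\ge4$. For identical servers with uniformly random ties, no graph of maximum degree $d$ attains it at any finite $c$. At a fixed load, apart from finitely many boundary values, the least mean response time exceeds its fully flexible limit by $(\kappa+o(1))/d$, with $\kappa$ explicit. In both regimes, no routing policy can save more than a factor of four in degree. The lower bounds and the analysis of the optimal graphs both rest on positive association of the queue lengths.

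## 1 Introduction

A server in a cloud platform can process a request only if it holds the required data or model. Each additional copy costs memory, so the operator decides both how to route jobs and where to place the copies. The second decision is the choice of a bipartite graph between job types, called ports, and servers.

Weng, Zhou and Srikant [1] studied the routing decision. They showed that JFSQ and its idle-queue variant JFIQ asymptotically minimize the mean response time on well-connected graphs. They also constructed such graphs with degrees of order $(1-\rho)^{-2}$, or $(1-\rho)^{-1}\ln\frac1{1-\rho}$ for equal arrival rates, and left the tightness of these bounds open.

In [1], ties are broken in favor of fast servers because those servers finish jobs sooner. A priority order has a second effect: it determines *where* the idle servers are. A designer who knows this can place edges accordingly, even if all servers have the same speed. This suggests the following question.

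*If the graph and the tie-breaking order are chosen together, what is the best performance attainable with $d$ servers per job type?*

### 1.1 Main Contribution

First, we prove lower bounds on the waiting probability and the mean response time. They hold for every finite graph and every state-independent tie-breaking order. With $d$ replaced by $4d$, they hold for every non-anticipating routing policy.

Second, we construct graphs that asymptotically attain these bounds when $1\ll d\ll N$ and port rates are $O(\sqrt d)$. The servers are divided into ranked tiers, and later tiers receive more edges according to a square-root rule. In heavy traffic, this shows that the degree threshold for zero waiting is $4/(1-\rho)$, and it gives the optimal delay at every constant fraction of that degree. Buffers are unlimited, and the result covers the whole range $\rho\to1$, $N(1-\rho)\to\infty$. At a fixed, non-boundary load, we obtain the optimal coefficient of $1/d$ in the mean response time.

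Third, we show that the ranking is necessary. For identical servers with uniformly random ties, zero waiting in heavy traffic requires maximum degree $\omega(1/(1-\rho))$ on every graph.

### 1.2 Related Work

Most results for load balancing on graphs give sufficient conditions for a sparse system to behave like a complete one [1, 2, 3, 4]. Zhao, Mukherjee and Wu [5] choose the graph so that power-of-$d$ routing recovers doubly exponential tails on heterogeneous servers. In the converse direction, [2] and Goldsztajn and Ferragut [6] show that degrees must diverge. These results do not identify the best graph of a given degree.

For uniform power-of-$d$ sampling, Liu and Ying showed that $O(1/(1-\rho))$ samples do not give zero waiting [7], and that an extra factor $\ln N$ suffices in the sub-Halfin–Whitt regime [8]. Smaller $d$ is studied in [9], and JFSQ on the complete graph in heavy traffic in [10]. Our results imply that $\lceil4/(1-\rho)\rceil$ non-uniform, ranked samples suffice.

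The idea of searching unequal groups of servers in a fixed order is old. It appears in telephone gradings [11], multilevel hashing [12], asymmetric balanced allocation [13] and funnel hashing [14]. Closest to our setting, Kanizo, Hay and Keslassy [15] bound the overflow of multiple-choice hash tables with deletions, which are loss systems. Our contribution is the exact optimum over all graphs for the queueing model, where the graph may create strong dependence between servers. For static flexibility problems, Li, Niu, Wei and Xu [16] show that random regular graphs are optimally sparse. The graphs we construct are far from regular.

Our main tool is the correlation inequality of Harris [17]. Monotonicity of load balancing systems was used, for example, by Stolyar [19]. The covariance comparison in Lemma 4 is due to Newman [18].

## 2 Model

There are $L$ ports and a set $\mathcal R$ of $N$ servers. Jobs arrive at port $\ell$ in a Poisson process of rate $\lambda_\ell>0$ and are sent immediately to a neighbor of $\ell$. Every port has a neighbor, but servers may be isolated. Write $\Lambda=\sum_\ell\lambda_\ell=N\lambda$. The *mean degree* of the graph is $\Lambda^{-1}\sum_\ell\lambda_\ell\deg(\ell)$, and its *maximum degree* is $\max_\ell\deg(\ell)$.

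Each server has an unlimited first-come-first-served buffer and independent exponential service times. There are $N\alpha_m$ servers of rate $\mu_m$, where $\mu_1>\dots>\mu_M>0$ and the $\alpha_m>0$ do not depend on $N$. Let $\mathcal R_m$ be the set of servers of the first $m$ types. Let $\mu(r)$ be the rate of server $r$, and put $\mu(A)=\sum_{r\in A}\mu(r)$. Define
$$\Gamma_m=\sum_{i\le m}\alpha_i\mu_i,\qquad \bar\mu=\Gamma_M,\qquad \rho=\lambda/\bar\mu<1 .$$

Under a *ranked policy*, each arriving job orders the neighbors of its port. The order is either fixed for the port or drawn, independently of everything else, from a distribution fixed for the port. The job joins the first idle server in this order. If there is none, it joins the first shortest queue (*ranked JSQ*) or a uniformly random neighbor (*ranked JIQ*). JFSQ and JFIQ correspond to orders that list faster servers first. In [1], the remaining ties are broken uniformly.

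A *design* is a graph together with a ranked policy. It is a *JFSQ design* if it uses ranked JSQ and lists faster servers first. It is *stable* if the queue-length chain, started empty, is positive recurrent.

### 2.1 State Representation

Let $Q=(Q_r)$ be the stationary queue lengths, including jobs in service. Put
$$|Q|=\sum_rQ_r,\qquad A_k=\{r:Q_r\ge k\},\qquad p_r=\mathbb P(Q_r=0).$$
Let $p_W$ be the probability that a job is sent to a busy server, and let $T=\mathbb E|Q|/\Lambda$ be the mean response time.

Suppose that an integrable, integer-valued function $X$ of the state increases by one at rate $U$, decreases by one at rate $D$, and has no other jumps. Balancing the crossings of each level gives $\mathbb E[U;X=k]=\mathbb E[D;X=k+1]$. Hence
$$\mathbb ED=\mathbb EU,\qquad \mathbb E[DX]=\mathbb E[U(X+1)].\tag{1}$$

**Notation.** We write $x_+=\max(x,0)$. A function of the state is *$s$-Lipschitz* if adding one job changes it by at most $s$. Asymptotic notation refers to $N\to\infty$.

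## 3 Main Results

### 3.1 Lower Bounds for All Graphs

For $0\le x\le\bar\mu$, let
$$C^*(x)=\min\Big\{\sum_m z_m:\ \sum_m\mu_mz_m=x,\ 0\le z_m\le\alpha_m\Big\}.$$
The minimum fills the fastest types first, and $C^*(\lambda)/\lambda$ is the optimal limiting response time identified in [1]. Define $K$ by $\Gamma_{K-1}\le\lambda<\Gamma_K$, and put $\theta_m=1/\mu_K-1/\mu_m$ for $m\le K$. Our results involve two quantities:
$$\delta(c)=\Big(1-\frac{\sqrt c}{2}\Big)_+^2,\qquad
\kappa=4\left[\sum_{m<K}\sqrt{\theta_m}\left(\sqrt{1-\frac{\Gamma_{m-1}}\lambda}-\sqrt{1-\frac{\Gamma_m}\lambda}\right)\right]^2 .$$

**Theorem 1.** *Every stable design of mean degree at most $d$ satisfies:*

*(i) $p_W\ge\delta\big(d(1-\rho)/\rho\big)$ and $\lambda T\ge C^*(\lambda)+C^*(\lambda p_W)$;*

*(ii) $T\ge C^*(\lambda)/\lambda+\kappa/(\sqrt d+c_0)^2$, where $c_0$ depends only on the service rates.*

*For an arbitrary routing policy in steady state that does not anticipate arrivals or service times, the same bounds hold with $4d$ in place of $d$.*

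Uniform tie-breaking obeys a stronger bound when $d(1-\rho)$ is large.

**Proposition 1.** *Consider a stable design with identical servers, uniformly random orders and maximum degree at most $d$. If $c=d(1-\rho)/\rho$ is less than $\sqrt d/16$, then $p_W\ge2^{-16c-2}$.*

For such designs, as $\rho\to1$, zero waiting requires $d(1-\rho)\to\infty$. Moreover, $p_W=O(1-\rho)$ requires $d=\Omega\big(\frac1{1-\rho}\ln\frac1{1-\rho}\big)$. The proof is in the appendix.

### 3.2 Asymptotic Optimality

**Assumption 1 (Scaling).** The integer $d=d_N$ satisfies $d\to\infty$ and $d=o(N)$. The rate $\lambda$ is bounded away from zero, and $\max_\ell\lambda_\ell=O(\sqrt d)$.

The port rates are otherwise arbitrary.

**Theorem 2.** *Suppose that Assumption 1 holds and that $d(1-\rho)\to c\in(0,\infty)$. For large $N$ there are stable JFSQ designs of maximum degree at most $d$ such that*
$$p_W\to\delta(c),\qquad T\to\frac{1+C^*(\delta(c)\bar\mu)}{\bar\mu}.$$
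*No sequence of stable designs of mean degree at most $d$ has a smaller lower limit for either quantity.*

The mean service time tends to $1/\bar\mu$ in this regime. Thus the waiting probability and the mean waiting time of a design can be made to vanish if and only if $c\ge4$, whatever the service rates. For identical unit-rate servers, the optimal response time tends to $1+(1-\sqrt c/2)_+^2$.

**Theorem 3.** *Suppose that Assumption 1 holds and that $\lambda$ is fixed with $\Gamma_{K-1}<\lambda<\Gamma_K$. For large $N$ there are stable JFSQ designs of maximum degree at most $d$ such that*
$$T=\frac{C^*(\lambda)}\lambda+\frac{\kappa+o(1)}d .$$
*No sequence of stable designs of mean degree at most $d$ achieves a smaller constant.*

### 3.3 Random Graph Models

A *tier structure* consists of a fixed number of disjoint server sets $V_1,\dots,V_J$ and fixed weights $x_j>0$ with $\sum_jx_j\le1$. Write $V_{\le j}=V_1\cup\dots\cup V_j$, $V=V_{\le J}$ and $d_j=\lfloor x_jd\rfloor$. We require that:

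- each $V_j$ contains $n_j=\Theta(N)$ servers of a single type;
- the service rate is nonincreasing in $j$;
- $\mu(V)-\Lambda=\Omega(N/d)$.

In a *tiered design*, each port has between $1$ and $d_j$ neighbors in $V_j$, and none outside $V$. The policy is ranked JSQ, with neighbors listed tier by tier. The order within a tier is arbitrary. For $B\subseteq V$, let $\omega_j(B)$ be the fraction of traffic whose port has no neighbor in $B\cap V_{\le j}$, and let
$$Y_j(B)=\sum_{i\le j}\frac{d_i}{n_i}\,|B\cap V_i| .$$

**Assumption 2 (Mixing).** There are $\eta=\eta_N\to0$ and a constant $C$ such that, for every $j$:

(a) $|\omega_j(B)-e^{-Y_j(B)}|\le\eta$ for all $B\subseteq V$;

(b) if $B\subseteq V_j$ and $|B|\le n_j/2$, then the ports whose neighbors in $V_j$ all lie in $B$ have total rate at most $C|B|/\sqrt d$.

**Theorem 4.** *Fix a tier structure and suppose that Assumption 1 holds. Let each port independently sample $d_j$ servers from each $V_j$, uniformly with replacement, as its neighbors. Then Assumption 2 holds with probability tending to one.*

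The designs in Theorems 2 and 3 are graphs of this kind, with a slowly growing number of tiers.

**Remark 1.** A single dispatcher that draws these samples afresh for each job is a tiered design with one port for each possible sample. It satisfies Assumption 2 by the computation of means in Section 6. Hence $\lceil4/(1-\rho)\rceil$ samples per job give zero waiting whenever $\rho\to1$ and $N(1-\rho)\to\infty$. With identical servers and a single tier of weight one, Lemma 5 below gives $p_W\to e^{-c}$ instead.

**Remark 2.** For unrestricted port rates, split port $\ell$ into $\lceil\lambda_\ell/\sqrt d\,\rceil$ equal streams, and let each job consult only the list of its stream. This uses at most $Ld+\Lambda\sqrt d$ edges. Consider the loads of Theorem 3 with $K\ge2$, and let $1/N\ll\varepsilon\ll1$. An excess response time $\varepsilon$ is then attained with $(\kappa+o(1))L/\varepsilon+O(N/\sqrt\varepsilon)$ edges. The corresponding counts in [1], for bounded buffers, are $O((N+L)/\varepsilon^2)$ in general and $O((N+L)\varepsilon^{-1}\ln\varepsilon^{-1})$ for equal rates. For equal rates, Theorem 1 shows that every design needs $(\kappa-o(1))L/\varepsilon$ edges.

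## 4 Proof of the Lower Bounds

A random vector $Q$ is *associated* if $\operatorname{Cov}(\varphi(Q),\psi(Q))\ge0$ for all bounded increasing $\varphi,\psi$. By truncation, one of the two functions may be merely integrable. We use the following theorem of Harris [17]. If a monotone continuous-time Markov chain on a finite partially ordered set jumps only between comparable states, then an associated initial law remains associated at all times.

**Lemma 1.** *In every stable design, $Q$ is associated.*

*Proof.* We first show that each event preserves the relation $q\le q'$. This is clear for a potential service completion.

For an arrival, use the same order and the same random neighbor in both states, and suppose that the job joins $r$ in $q$. The relation can fail only if $q_r=q'_r$ and the job goes elsewhere in $q'$. So assume $q_r=q'_r$. Under ranked JSQ, every neighbor $s$ has $q'_s\ge q_s\ge q_r=q'_r$, and the second inequality is strict if $s$ precedes $r$. Hence the job also joins $r$ in $q'$. The same argument applies to ranked JIQ when $q_r=0$. When $q_r>0$, neither state has an idle neighbor, and both use the same random one.

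Now cap every queue at $\bar b$, discarding jobs sent to a full queue. The capped chain is monotone and changes one coordinate at a time. Started empty, it is associated at every time $t$ by Harris's theorem. Association is preserved under convergence in distribution, so we may let $\bar b\to\infty$ and then $t\to\infty$. ∎

Let $\Lambda_r$ be the total rate of the ports adjacent to $r$, so that $\sum_r\Lambda_r\le\Lambda d$. Let $f_r$ be the rate of jobs that are sent to $r$ while it is idle, and put $f(A)=\sum_{r\in A}f_r$. Flow balance gives
$$f_r=\mu(r)\mathbb P(Q_r=1)\le\mu(r)(1-p_r).\tag{2}$$

**Lemma 2.** *In a stable design, every $A\subseteq\mathcal R$ satisfies*
$$\sum_{r\in A}\sqrt{\Lambda_r\,\mu(r)\,p_r}\ \ge\ 2\Lambda\Big(1-\sqrt{1-f(A)/\Lambda}\Big).\tag{3}$$
*For an arbitrary non-anticipating policy in steady state, (3) holds without the factor $2$.*

*Proof.* By Poisson splitting, we may assume that each port has a fixed order. Isolated servers contribute to neither side. For the other servers $p_r<1$, and we put $v_r=p_r/(1-p_r)$.

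Consider a port $\ell$ with order $r_1,r_2,\dots$. Let $\beta_i>0$ be the probability that $r_1,\dots,r_i$ are all busy, with $\beta_0=1$. A job from $\ell$ starts immediately on $r_i$ with probability $\pi_{\ell r_i}=\beta_{i-1}-\beta_i$. Lemma 1 gives $\beta_i\ge\beta_{i-1}(1-p_{r_i})$, which is equivalent to $v_{r_i}\ge\pi_{\ell r_i}/\beta_i$. Therefore
$$\sqrt{\pi_{\ell r_i}v_{r_i}}\ \ge\ \frac{\beta_{i-1}-\beta_i}{\sqrt{\beta_i}}\ \ge\ \int_{\beta_i}^{\beta_{i-1}}\frac{dx}{\sqrt x}.$$
The intervals $(\beta_i,\beta_{i-1})$ with $r_i\in A$ are disjoint subsets of $[0,1]$. Their total length is $\pi_\ell(A)=\sum_{r\in A}\pi_{\ell r}$. Since the integrand is decreasing,
$$\sum_{r\in A}\sqrt{\pi_{\ell r}v_r}\ \ge\ \int_{1-\pi_\ell(A)}^1\frac{dx}{\sqrt x}=2\Big(1-\sqrt{1-\pi_\ell(A)}\Big).$$
Multiply by $\lambda_\ell$ and sum over ports. By convexity, the sum of the right sides is at least the right side of (3). For the left sides, Cauchy–Schwarz and (2) give
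$$\sum_\ell\lambda_\ell\sqrt{\pi_{\ell r}v_r}\le\sqrt{\Lambda_rf_rv_r}\le\sqrt{\Lambda_r\mu(r)p_r}.$$

For an arbitrary policy, Poisson arrivals see time averages, so $f_r\le\Lambda_rp_r$. Also $f_r\le\mu(r)$. The left side of (3) is therefore at least $f(A)$, and $x\ge1-\sqrt{1-x}$ on $[0,1]$. ∎

*Proof of Theorem 1.* We have $f(\mathcal R)=\Lambda(1-p_W)$ and $\sum_r\mu(r)p_r=\Lambda(1-\rho)/\rho$. Applying Cauchy–Schwarz to (3) with $A=\mathcal R$ gives
$$\sqrt{d(1-\rho)/\rho}\ \ge\ 2\big(1-\sqrt{p_W}\big),$$
which is the first claim of (i). The second follows from the definition of $C^*$, because $|Q|\ge|A_1|+|A_2|$, $\mathbb E\mu(A_1)=\Lambda$ and $\mathbb E\mu(A_2)=\Lambda p_W$.

For (ii), we may assume that $K\ge2$ and that $\Delta=T-C^*(\lambda)/\lambda$ is finite. Write $\theta(r)=\theta_m$ for a server of type $m$. Substituting $\Lambda=\sum_r\mu(r)(1-p_r)$ into $NC^*(\lambda)=|\mathcal R_{K-1}|+(\Lambda-\mu(\mathcal R_{K-1}))/\mu_K$ yields
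$$\Lambda\Delta=\sum_{r\in\mathcal R_{K-1}}\theta(r)\mu(r)p_r+\sum_{r\notin\mathcal R_K}(1-p_r)\Big(1-\frac{\mu(r)}{\mu_K}\Big)+\sum_{k\ge2}\mathbb E|A_k|.\tag{4}$$
All terms are nonnegative. With $C_0=\max(1/\theta_{K-1},\mu_1)$, it follows for $m<K$ that
$$f(\mathcal R_m)\ge N\Gamma_m-\sum_{r\in\mathcal R_m}\mu(r)p_r-\mathbb E\mu(A_2)\ge N\Gamma_m-C_0\Lambda\Delta .$$
Apply (3) to $\mathcal R_m$, multiply by $\sqrt{\theta_m}-\sqrt{\theta_{m+1}}>0$, and sum over $m<K$. Since $\theta_K=0$, the left side becomes
$$\sum_{r\in\mathcal R_{K-1}}\sqrt{\Lambda_r\theta(r)\mu(r)p_r}\le\Lambda\sqrt{d\Delta}.$$
Hence
$$\sqrt{d\Delta}\ \ge\ 2\sum_{m<K}\big(\sqrt{\theta_m}-\sqrt{\theta_{m+1}}\big)\Big(1-\sqrt{1-\Gamma_m/\lambda}-\sqrt{C_0\Delta}\Big)=\sqrt\kappa-2\sqrt{\theta_1C_0\Delta},$$
where the equality is summation by parts. This proves (ii), with $c_0$ the maximum of $2\sqrt{\theta_1C_0}$ over $K$. Removing the factor $2$ from (3) replaces $d$ by $4d$ in both arguments. ∎

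## 5 Proof of the Optimality Results

### 5.1 Proof Sketch

The following heuristic explains the construction. Suppose that a fraction $b$ of the traffic reaches a thin tier of capacity $\gamma\Lambda$, and that each port has $xd$ neighbors in it. If a fraction $p$ of the tier is idle, flow balance gives $b\,xd\,p\approx\gamma$. The tier therefore wastes capacity $\Lambda\gamma^2/(bxd)$.

The total waste is smallest when $x$ is proportional to $\gamma/\sqrt b$. If a fraction $\delta$ of jobs passes all tiers, the waste is
$$\frac\Lambda d\Big(\int_\delta^1\frac{db}{\sqrt b}\Big)^2=\frac{4\Lambda}d\big(1-\sqrt\delta\big)^2 .$$
Equating this with the spare capacity gives $\delta=\delta(c)$. Jobs that must wait return to the first tiers and keep them busy, so those tiers need very few edges.

In the next two subsections, we fix a tier structure and consider tiered designs satisfying Assumptions 1 and 2. Implied constants may depend on the tier structure. Note that $d_j/n_j=\Theta(d/N)$ for every $j$.

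### 5.2 Stability and the Mean-Field Identity

For $A\subseteq V$, let $u(A)=\Lambda\,\omega_J(V\setminus A)$ be the total rate of ports whose neighbors all lie in $A$.

**Lemma 3.** *Fix $z>0$. For large $N$:*

*(i) $u(A)\le e^{-z/2}\mu(A)$ whenever $Y_J(V\setminus A)\ge z$;*

*(ii) $u(A)<\mu(A)$ for all nonempty $A\subseteq V$;*

*(iii) the design is stable, $\mathbb E|Q|<\infty$, and $\mathbb E\mu(A_{k+1})=\mathbb Eu(A_k)$ for $k\ge1$.*

*Proof.* (i) If $|A|\le n_1/2$, Assumption 2(b) gives $u(A)\le C|A|/\sqrt d$. If $\mu(A)\ge e^{-z/4}\mu(V)$, Assumption 2(a) gives $u(A)\le(e^{-z}+\eta)e^{z/4}\mu(A)$. In the remaining case, both $A$ and $V\setminus A$ have $\Omega(N)$ elements, so $u(A)\le(e^{-\Omega(d)}+\eta)\Lambda=o(\mu(A))$. Each bound suffices for large $N$.

(ii) The claim is immediate if $\mu(A)>\Lambda$. Otherwise $\mu(V\setminus A)=\Omega(N/d)$. Then $Y_J(V\setminus A)$ is at least a positive constant, and (i) applies with that constant.

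(iii) Let $\chi<1$ be the largest ratio $u(A)/\mu(A)$. The count $\sum_r(Q_r-k)_+$ increases at rate $u(A_k)$ and decreases at rate $\mu(A_{k+1})$. In the chain capped at $\bar b$, it increases at rate at most $u(A_k)$. The stationary capped chain thus satisfies $\mathbb E\mu(A_{k+1})\le\chi\,\mathbb E\mu(A_k)$, and so $\mathbb E\mu(A_{k+1})\le\chi^k\mu(V)$.

By monotonicity, the last bound holds at all times for the capped chain started empty. Letting $\bar b\to\infty$ gives it for the original chain. This chain is therefore tight, hence positive recurrent, and has geometric stationary tails. The identity follows from (1). ∎

**Lemma 4.** *If $\varphi$ is $s$-Lipschitz, and $\psi$ is $t$-Lipschitz and depends only on the set of idle servers, then $|\operatorname{Cov}(\varphi,\psi)|\le st\Lambda/\mu_M$.*

*Proof.* We may take $s=t=1$. Applying (1) to $X=|Q|$ gives $\operatorname{Cov}(|Q|,\mu(A_1))=\Lambda$. Put $D'=\mu(A_1)/\mu_M$. The functions $|Q|\pm\varphi$ and $D'\pm\psi$ are increasing, so Lemma 1 gives
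$$0\le\operatorname{Cov}(|Q|+\varphi,D'-\psi)+\operatorname{Cov}(|Q|-\varphi,D'+\psi)=2\Lambda/\mu_M-2\operatorname{Cov}(\varphi,\psi).$$
Replacing $\varphi$ by $-\varphi$ gives the other inequality. ∎

Let $I$ be the set of idle servers in $V$. From now on, $\omega_j$ and $Y_j$ without an argument are evaluated at $I$. Let $\bar p_j=\mathbb E|I\cap V_j|/n_j$, and put
$$a_j=\mathbb E\omega_j,\qquad y_j=\mathbb EY_j=\sum_{i\le j}d_i\bar p_i .$$
Thus $a_0=1$ and $a_J=p_W$. The count $Z_j=|I\cap V_{\le j}|$ decreases at rate $\Lambda(1-\omega_j)$ and increases at rate $F_j=\mu(\{r\in V_{\le j}:Q_r=1\})$. By (1),
$$\mathbb EF_j=\Lambda(1-a_j),\qquad 0\le a_{j-1}-a_j\le\mu(V_j)/\Lambda .\tag{5}$$
The function $e^{-Y_J}$ is $O(d/N)$-Lipschitz. Lemma 4 and Assumption 2(a) therefore give
$$\mathbb E[\varphi\,\omega_J]=a_J\,\mathbb E\varphi+o(1)\quad\text{if $0\le\varphi\le1$ and $\varphi$ is $O(1/N)$-Lipschitz.}\tag{6}$$

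**Lemma 5.** *For every $j$, $a_j-e^{-y_j}\to0$. If moreover $\mu(V_j)/\Lambda\to\gamma$ and $\liminf a_j\ge b>0$, then $\limsup d_j\bar p_j\le\ln(1+\gamma/b)$.*

*Proof.* By (1) and Lemma 4,
$$-\Lambda\operatorname{Cov}(\omega_j,Z_j)=\operatorname{Cov}(F_j,Z_j)+\mathbb EF_j=O(\Lambda).$$
Hence $-\operatorname{Cov}(e^{-Y_j},Z_j)\le O(1)+2\eta\,\mathbb EZ_j$. Let $w=\max_id_i/n_i$. As functions of $Q$, $e^{-Y_j}$ is increasing and $wZ_j-Y_j$ is decreasing. Lemma 1 gives
$$-\operatorname{Cov}(e^{-Y_j},Y_j)\le-w\operatorname{Cov}(e^{-Y_j},Z_j)\le O(d/N+\eta y_j).$$
Put $\hat a=\mathbb Ee^{-Y_j}=a_j+o(1)$. Jensen's inequality gives $\hat a\ge e^{-y_j}$. Concavity of $-x\ln x$ gives $\mathbb E[Y_je^{-Y_j}]\le-\hat a\ln\hat a$. Therefore
$$0\le\hat a\,(y_j+\ln\hat a)\le o(1)\,(1+y_j).$$
Consider any subsequence along which $\hat a$ converges. If the limit is zero, then $e^{-y_j}\le\hat a\to0$. If it is positive, the display shows first that $y_j$ is bounded, and then that $y_j+\ln\hat a\to0$. This proves the first claim.

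Under the additional hypotheses, $d_j\bar p_j=y_j-y_{j-1}=\ln(a_{j-1}/a_j)+o(1)$, and (5) gives the second claim. ∎

### 5.3 Bounds for the Waiting Jobs

Let $H_k=\sum_{i>k}\mu(A_i)=\sum_r\mu(r)(Q_r-k)_+$, and let $S_j=|V_{\le j}\setminus A_2|$.

**Lemma 6.** *Fix $z>0$. For large $N$, all $k\ge1$ and all $t>0$,*
$$\mathbb P(Y_J\ge z+t)\;\mathbb EH_k\le\frac{\mathbb Eu(A_k)}{1-e^{-z/2}}+O(d/t).$$

*Proof.* By Lemma 3(iii), the sum $\sum_{i>k}\mathbb E[\mu(A_i)-u(A_i)]$ telescopes to $\mathbb Eu(A_k)$. Since $V\setminus A_i\supseteq I$, parts (i) and (ii) give
$$\mathbb Eu(A_k)\ge(1-e^{-z/2})\,\mathbb E[H_k;\,Y_J\ge z].$$
The function $\psi=\min(1,(Y_J-z)_+/t)$ lies between the indicators of $\{Y_J\ge z+t\}$ and $\{Y_J\ge z\}$. It is $O(d/(Nt))$-Lipschitz, and $H_k$ is $\mu_1$-Lipschitz. Lemma 4 gives $\mathbb E[H_k\psi]\ge\mathbb EH_k\,\mathbb E\psi-O(d/t)$, which proves the claim. ∎

The next lemma says that waiting jobs fill the first tiers.

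**Lemma 7.** *If $\liminf\big(a_J-\mu(V_{\le j})/\Lambda\big)>0$, then $\mathbb ES_j=o(N)$.*

*Proof.* The count $S_j$ increases at rate at most $\mu(V_{\le j})$. It decreases whenever an arriving job has no idle neighbor but has a neighbor in $V_{\le j}\setminus A_2$, because such a job joins the first queue of length one. Its rate of decrease is thus at least $\Lambda\big(\omega_J-\omega_j(V\setminus A_2)\big)$. With $w'=\min_id_i/n_i$,
$$S_j\,\omega_j(V\setminus A_2)\le S_je^{-w'S_j}+\eta N\le1/w'+\eta N=o(N).$$
Now (1), together with (6) for $\varphi=S_j/N$, gives
$$\Lambda\big(a_J\mathbb ES_j-o(N)\big)\le\mu(V_{\le j})(\mathbb ES_j+1).$$
Dividing by $\Lambda$ and rearranging proves the claim. ∎

**Lemma 8.** *If $\rho\to1$ and $\limsup a_J<1$, then $\mathbb EH_2=o(N)$.*

*Proof.* Fix $\sigma>0$ with $\mu_1\sigma<\liminf\lambda(1-a_J)$, and let $\varphi=(1-S_J/(\sigma N))_+$. Transitions occur at total rate $O(N)$, and each changes $\varphi$ by $O(1/N)$. The stationary drift of $Z_J\varphi$ is zero, so
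$$\mathbb E\big[\varphi\,(\Lambda(1-\omega_J)-F_J)\big]=O(\mathbb EZ_J+1)=o(N).$$
The last step uses $\mu_M\mathbb EZ_J\le N\bar\mu(1-\rho)$. Whenever $\varphi>0$, we have $F_J\le\mu_1\sigma N$. By (6),
$$\big(\lambda(1-a_J)-\mu_1\sigma\big)\mathbb E\varphi\le o(1).$$
Hence $\mathbb E\varphi\to0$, and $S_J\ge\sigma N/2$ with probability tending to one. On that event $u(A_2)\le\Lambda(e^{-\Omega(d)}+\eta)$. It follows that $\mathbb Eu(A_2)=o(N)$.

Finally, $\mathbb P(Y_J<2z)\le e^{2z}(a_J+\eta)$, which stays bounded away from one for a small fixed $z$. Apply Lemma 6 with $k=2$ and $t=z$, and recall that $d=o(N)$. ∎

### 5.4 Proof of Theorem 2

The lower bounds follow from Theorem 1(i), since $C^*$ is continuous and increasing and $C^*(\bar\mu)=1$.

**Construction.** Fix $\delta'\in(\delta(c),1)$, so that $4(1-\sqrt{\delta'})^2<c$. Choose points $0=s_0<\dots<s_J=1$ that include every $\Gamma_m/\bar\mu$ and a point $s_k=\delta'$. Order the servers by decreasing rate. Partition them into consecutive tiers, each of a single type, with $\mu(V_j)/\mu(\mathcal R)\to\gamma_j:=s_j-s_{j-1}$.

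For $j\ge k$, let $b_j=1+\delta'-s_j$. These numbers decrease from $1$ to $\delta'$. For $j>k$, put
$$g_j=\sqrt{\gamma_j\ln(b_{j-1}/b_j)},\qquad g=\sum_{j>k}g_j .$$
Since $\gamma_j/\sqrt{b_{j-1}}\le g_j\le\gamma_j/\sqrt{b_j}$, the sum $g$ tends to $2(1-\sqrt{\delta'})$ as the mesh of the partition tends to zero. Fix a partition of mesh at most $\delta'-\delta(c)$ and a number $\xi>0$ such that $g^2<(1-\xi)c$. Set
$$x_j=\xi/k\quad(j\le k),\qquad x_j=(1-\xi)g_j/g\quad(j>k).$$
The spare capacity is $N\bar\mu(1-\rho)=\Theta(N/d)$, so this is a tier structure. Theorem 4 supplies graphs satisfying Assumption 2.

**Waiting probability.** We claim that $\limsup a_J\le\delta'$. Otherwise, pass to a subsequence on which $a_J$ has a limit greater than $\delta'$. Lemma 7 gives $\mathbb ES_k=o(N)$. Since $F_k\le\mu_1S_k$, (5) gives $a_k\to1$. By Lemma 5, $y_k\to0$, and so $d\bar p_j\to0$ for $j\le k$.

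For $j>k$, (5) now gives $\liminf a_j\ge b_j$. Lemma 5 then gives $\limsup d_j\bar p_j\le\ln(b_{j-1}/b_j)$. The mean unused capacity is a fraction $1-\rho$ of the total, so
$$c=\lim\ d\sum_j\frac{\mu(V_j)}{\mu(\mathcal R)}\,\bar p_j\ \le\ \sum_{j>k}\frac{g_j^2}{x_j}=\frac{g^2}{1-\xi}<c .$$
This contradiction proves the claim.

**Response time.** Let $i$ be the largest index with $s_i<\delta(c)$, or $i=0$ if $\delta(c)=0$. Theorem 1 gives $\liminf a_J\ge\delta(c)$. Hence, by Lemma 7 (or trivially if $i=0$),
$$\mathbb E\mu(A_2\cap V_{\le i})=s_i\Lambda+o(N).$$
Since $\mathbb E\mu(A_2)=\Lambda a_J$, it follows that
$$\mathbb E|A_2|\le|V_{\le i}|+\frac{(\delta'-s_i)\Lambda}{\mu_M}+o(N)\le NC^*(\delta(c)\bar\mu)+\frac{2(\delta'-\delta(c))\Lambda}{\mu_M}+o(N).$$
Also $|Q|\le N+|A_2|+H_2/\mu_M$. Lemma 8 therefore gives
$$\limsup T\le\frac{1+C^*(\delta(c)\bar\mu)}{\bar\mu}+\frac{2(\delta'-\delta(c))}{\mu_M}.$$
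Letting $\delta'$ decrease to $\delta(c)$ sufficiently slowly with $N$ gives a single sequence of designs that attains both limits. ∎

### 5.5 Proof of Theorem 3

The lower bound is Theorem 1(ii).

**Construction.** Fix $\xi\in(0,1)$. Choose points $0=s_0<\dots<s_k=\Gamma_{K-1}/\lambda$ that include $\Gamma_m/\lambda$ for all $m<K$, with $k=0$ if $K=1$. Order $\mathcal R_{K-1}$ by decreasing rate, and partition it into consecutive single-type tiers with $\mu(V_j)/\Lambda\to\gamma_j:=s_j-s_{j-1}$. Let $b_j=1-s_j>0$, and let $\vartheta_j$ be the value of $\theta(r)$ on $V_j$. For $1\le j\le k$, set
$$g_j=\sqrt{\vartheta_j\gamma_j\ln(b_{j-1}/b_j)},\qquad g=\sum_{j\le k}g_j,\qquad x_j=(1-\xi)g_j/g .$$
As the mesh tends to zero,
$$g\to\sum_{m<K}\sqrt{\theta_m}\int_{1-\Gamma_m/\lambda}^{1-\Gamma_{m-1}/\lambda}\frac{db}{\sqrt b}=\sqrt\kappa .$$

Divide the servers of type $K$ into three further tiers, each of weight $\xi/3$, so that $\mu(V_{\le k+1})-\Lambda=\Omega(N)$. This is possible because $\lambda<\Gamma_K$. Thus $J=k+3$, and all slower servers are isolated. Take graphs from Theorem 4.

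**Idle fast servers.** By (5), $\liminf a_j\ge b_j$ for $j\le k$. Lemma 5 gives
$$\limsup\ \frac d\Lambda\sum_{r\in\mathcal R_{K-1}}\theta(r)\mu(r)p_r\le\sum_{j\le k}\frac{g_j^2}{x_j}=\frac{g^2}{1-\xi}.\tag{7}$$

**Waiting jobs.** The mean unused capacity of $V_{\le k+1}$ is $\Omega(N)$. Hence $y_{k+1}\to\infty$, and Lemma 5 gives $a_{k+1}\to0$.

For $j\in\{k+2,k+3\}$, let $B_j$ be the number of busy servers in $V_j$. A job enters $V_j$ only if it finds no idle neighbor in earlier tiers. Therefore $\mu_K\mathbb EB_j\le\Lambda a_{j-1}=o(N)$. Lemma 4 gives $\operatorname{Var}B_j=O(N)$, so Chebyshev's inequality gives $\mathbb P(B_j>n_j/2)=O(1/N)$. By Assumption 2(b),
$$a_j\le\frac{C\,\mathbb EB_j}{\Lambda\sqrt d}+O(1/N)=O\big(a_{j-1}/\sqrt d+1/N\big).$$
Applying this twice yields $a_J=o(1/d)$.

Moreover, $Y_J\ge d_J/2$ with probability tending to one. Lemma 6, applied to $H_1$ with $z=1$ and $t=d_J/4$, gives
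$$\mathbb EH_1=O(\Lambda a_J+1)=o(N/d).$$

The second sum in (4) is zero, and the third is at most $\mathbb EH_1/\mu_M$. With (7), we obtain
$$\limsup\ d\big(T-C^*(\lambda)/\lambda\big)\le g^2/(1-\xi).$$
Let $\xi$ and the mesh tend to zero sufficiently slowly with $N$. ∎

## 6 Proof of the Random Graph Result

*Proof of Theorem 4.* Choose $\lambda^*=\Theta(\sqrt d)$ with $\lambda_\ell\le\lambda^*$ for all $\ell$.

(a) Fix $j$. It suffices to consider $B\subseteq V_{\le j}$. The expectation of $\omega_j(B)$ over the graph is $\prod_{i\le j}(1-|B\cap V_i|/n_i)^{d_i}$. Since $0\le e^{-nx}-(1-x)^n\le1/n$ for $x\in[0,1]$, this differs from $e^{-Y_j(B)}$ by $O(1/d)$.

Ports are independent and $\sum_\ell\lambda_\ell^2\le\lambda^*\Lambda$. By Hoeffding's inequality, $\omega_j(B)$ deviates from its expectation by more than $d^{-1/8}$ with probability at most
$$2\exp\big(-2d^{-1/4}\Lambda/\lambda^*\big)=2\exp\big(-\Omega(Nd^{-3/4})\big).$$
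A set with $Y_j(B)\le\ln d+1$ has $O(N\ln d/d)$ elements, so there are $\exp(O(N\ln^2d/d))$ such sets. Since $Nd^{-3/4}\to\infty$, a union bound proves (a) for all of them.

Any other $B$ contains a set $B'$ with $\ln d\le Y_j(B')\le\ln d+1$, because each server contributes $O(d/N)=o(1)$ to $Y_j$. Then $\omega_j(B)\le\omega_j(B')=O(d^{-1/8})$ and $e^{-Y_j(B)}\le1/d$. Thus (a) holds with $\eta=O(d^{-1/8})$.

(b) Let $B\subseteq V_j$ have size $s\ge1$, and suppose that $x=s/n_j\le1/2$. The rate in question is a sum of independent terms in $[0,\lambda^*]$ with total mean $\nu=\Lambda x^{d_j}$. Put $t=12\lambda^*s/d_j=\Theta(s/\sqrt d)$. For large $N$, uniformly in $s$,
$$e\nu/t=O(\sqrt d)\,x^{d_j-1}\le x^{d_j/2}.$$
By the Chernoff bound, the rate exceeds $t$ with probability at most $(e\nu/t)^{t/\lambda^*}\le x^{6s}$. There are at most $(e/x)^s$ sets of size $s$, so the failure probability is at most
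$$\sum_{1\le s\le n_j/2}\big(e\,(s/n_j)^5\big)^s .$$
Each term is at most $(e/32)^s$ and tends to zero for fixed $s$. The sum therefore tends to zero by dominated convergence. ∎

## 7 Conclusion

For shortest-queue routing with state-independent tie-breaking, we determined the best asymptotic performance of a graph of degree $d$ under Assumption 1. Zero waiting in heavy traffic has the sharp threshold $d(1-\rho)=4$. At fixed, non-boundary loads, limited connectivity adds $(\kappa+o(1))/d$ to the mean response time.

Two questions remain open. At the boundary loads $\lambda=\Gamma_m$, Theorem 1 applies, but we have not proved a matching construction. For policies that use arbitrary information about the state, our bounds place the zero-waiting threshold for $d(1-\rho)$ between $1$ and $4$, and we do not know its value.

## Appendix A. Proof of Proposition 1

Scale time so that all service rates equal one. Every non-isolated server has $0<p_r<1$, and we again write $v_r=p_r/(1-p_r)$.

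For a port $\ell$, let $X$ be its number of idle neighbors. Let $R$ and $R'$ be the sums of $v_r$ and of $1/v_r$ over these idle neighbors. Then $X^2\le RR'$ by Cauchy–Schwarz, and $\mathbb ER'\le d$ because $p_r/v_r\le1$. Put $h_\ell=\mathbb E[R/X;\,X>0]$. Since ties are uniform, (2) gives
$$\sum_\ell\lambda_\ell h_\ell=\sum_rf_rv_r\le\sum_rp_r=\Lambda c/d .$$
By Markov's inequality, the ports with $h_\ell\le2c/d$ carry at least half of the traffic. Fix such a port. By hypothesis, $h_\ell<1/(8\sqrt d)$.

We first show that every neighbor has $p_r<1/2$. Suppose that some neighbor has $p_r\ge1/2$. With probability at least $1/4$, this server is idle and $R'<4d$. On that event $R\ge1$, and so $R/X\ge\sqrt{R/R'}\ge1/(2\sqrt d)$. This gives $h_\ell\ge1/(8\sqrt d)$, a contradiction.

Now divide the neighbors into groups greedily. Close a group as soon as the probability that all its members are busy is at most $1/2$. By Lemma 1, adding one server multiplies this probability by more than $1/2$. Each completed group is therefore entirely busy with probability in $(1/4,1/2]$. The leftover group is entirely busy with probability greater than $1/2$.

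Let $n$ be the number of completed groups, and let $X'\le X$ count those that contain an idle server. If $n\ge1$, then $\mathbb E\sqrt X\ge\mathbb EX'/\sqrt n\ge\sqrt n/2$. Hence
$$\frac n4\le\big(\mathbb E\sqrt X\big)^2\le\mathbb E[X/R';\,X>0]\;\mathbb ER'\le d\,h_\ell\le2c .$$
Thus $n\le8c$ in all cases. By Lemma 1, all neighbors of the port are busy with probability at least $4^{-n}/2\ge2^{-16c-1}$. Since such ports carry at least half of the traffic, $p_W\ge2^{-16c-2}$. ∎
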